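# Uniform Wasserstein Regularization for 0-1 Loss: Exact Remainders and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

Yang and Gao showed that, for one event fixed in advance, Wasserstein distributionally robust optimization (DRO) with 0-1 loss acts as a penalty on the density at the boundary of the event. An optimization problem chooses its event after seeing the data, so it needs this expansion to hold over a whole family. We prove such a uniform expansion, simultaneously for all radii and Wasserstein orders. For finite orders and a class of families that includes halfspaces under isotropic log-concave laws of any dimension, we find the exact leading constant of the sampling error and the limit law at the radius where the expansion breaks down. At the radius proposed by Yang and Gao, the expansion is uniform over halfspaces in $\mathbb R^d$ if and only if $d=o(\sqrt n/\log n)$. Over convex events it is uniform in the plane and in no higher dimension.

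*Key words:* 0-1 loss; Wasserstein DRO; uniform expansion; local empirical process; radius selection

## 1. Introduction

Wasserstein DRO evaluates a decision under the least favorable distribution near a nominal one. In classification and chance-constrained programming, a decision determines a favorable event $E$. The price of robustness at order $p\in[1,\infty]$ and radius $\rho$ is the *Wasserstein regularizer*

$$\mathcal R_{Q,p}(\rho;E):=Q(E)-\inf_{Q':\,\mathcal W_p(Q',Q)\le\rho}Q'(E).\tag{P}$$

Let $P_n$ be the empirical distribution of $n$ independent draws from $P$. Let $\mathfrak g_E$ be the density at $0+$, under $P$, of the distance to $E^c$. The main theorem of Yang and Gao [1, Theorems 4 and 6] says that, for a fixed $E$ and a shrinking radius,

$$\mathcal R_{P_n,p}(\rho;E)\simeq r_E:=(p+1)^{\frac1{p+1}}(\mathfrak g_E\,\rho)^{\frac p{p+1}},\tag{1}$$

where $r_E=\mathfrak g_E\rho$ for $p=\infty$. Their classification example applies (1) inside a minimization over classifiers, while their Section 5.2 leaves decision-dependent events open. We determine when (1) holds uniformly. The following case is typical.

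**Theorem (Informal).** *Let $p<\infty$ and let $P$ be isotropic and log-concave on $\mathbb R^d$, where $d$ may grow with $n$. Let $E$ range over the halfspaces whose probability is bounded away from 0 and 1. Put $\tau=\rho_n^{p/(p+1)}$, and suppose $\tau\to0$ and $n\tau\to\infty$. Then the ratio of the two sides of (1) tends to one uniformly in $E$ if and only if*

$$d\log(1/\tau)=o(n\tau).$$

*In that case,*

$$\sup_E\frac{|\mathcal R_{P_n,p}(\rho_n;E)-\mathcal R_{P,p}(\rho_n;E)|}{\sqrt{r_E}}=(1+o_P(1))\,\frac{2p}{\sqrt{(p+1)(2p+1)}}\sqrt{\frac{d\log(1/\tau)}{n}}.$$

We add two comments.

(I) Below the threshold, (1) fails completely as a uniform statement, although it holds for each fixed halfspace. The ratio tends to zero for some data-dependent halfspaces and to infinity for others. At the threshold, an explicit rate function describes the extremes.

(II) Our finite-sample bounds require no density or smoothness of $P$. For a single event they recover the exponents of [1] with explicit constants, and they remove a factor $n$ from the failure probability in [1, Theorem 6].

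The proofs in [1] track the order statistics of the distances to $E^c$. We work with the empirical mass of thin layers along the boundary. A uniform Chernoff inequality limits how far these masses can deviate. A second moment argument then finds an event whose layer follows an exponential tilt of $P$ and attains that limit.

### 1.1. Related Literature

The duality behind (P) is due to Blanchet and Murthy [2] and Gao and Kleywegt [3]. For continuous losses, regularization and uniform generalization are treated in [4, 5]. For the 0-1 loss, Ho-Nguyen and Wright [6] reformulate robust linear classification, and Si et al. [7] derive the limit law of a transport projection for a fixed classifier.

Xu, Lanzetti and Paccagnan [8] bound the population worst-case 0-1 loss at all radii, for a fixed model or the output of a compression scheme. They pass a confidence band for the distance distribution through the dual, and our Lemma 1(I) is a version of that idea. For one event, (P) is a fractional form of selection under a sum constraint, whose first-order theory goes back to [9, 10]. To our knowledge, none of these works gives a threshold or an exact uniform remainder for (1).

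The Gaussian and Poisson regimes of Theorem 3 parallel the laws for increments of empirical processes in fixed dimension [11, 12]. Local empirical processes near one convex boundary are studied in [13]. For Gaussian samples with $n$ proportional to $d$, Montanari and Zhou [14] bound the weak limits of projections by entropy and second moment arguments. Our layers have vanishing mass, so weak limits do not detect them.

We borrow three further devices: combining a second moment bound with concentration [15], using a ghost sample larger than the data [16], and cutting disjoint caps from a ball (see [17]).

Section 2 sets up the dual. Sections 3 and 4 treat fixed and empirical nominal distributions. Section 5 contains applications, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Duality and Boundary Layers

Let $\mathcal Z$ be a closed subset of a finite-dimensional normed space. Events are open proper subsets of $\mathcal Z$. We write $Qf=\int f\,dQ$ and impose the usual measurability conditions on suprema. The constants $c,C>0$ may change from line to line.

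Let $D_E(z)$ be the distance from $z$ to $E^c$. For $s>0$ define the *layer* $A_E(s)=\{0<D_E\le s\}$ and, for $p<\infty$, the *ramp*

$$f_{E,s}=\mathbf 1_E\big(1-(D_E/s)^p\big)_+=\int_0^1\mathbf 1_{A_E(su)}\,pu^{p-1}du.\tag{2}$$

Strong duality [2, 3], in the form [1, (D)] with multiplier $s^{-p}$, reads

$$\mathcal R_{Q,p}(\rho;E)=\inf_{s>0}\Phi_{Q,E}(s),\qquad \Phi_{Q,E}(s):=(\rho/s)^p+Qf_{E,s}.\tag{D}$$

For $p=\infty$ we have $\mathcal R_{Q,\infty}(\rho;E)=Q(A_E(\rho))$. The worst case moves points to $E^c$ in increasing order of $D_E$, so (D) also applies when class labels cannot be moved.

**Lemma 1.** *Fix $E,p,\rho$ and abbreviate $\mathcal R_Q=\mathcal R_{Q,p}(\rho;E)$.*

(I) *Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and fix a sign. If $\pm(Q'-Q)(A_E(s))\le\psi(Q(A_E(s)))$ for all $s$, then $\pm(\mathcal R_{Q'}-\mathcal R_Q)\le\psi(\mathcal R_Q)$.*

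(II) *For $p<\infty$ and any layer $A=A_E(s)$, we have $\mathcal R_Q\ge Q(A)\min\{1,\rho^p/Q(D_E^p\mathbf 1_A)\}$.*

*Proof.* (I) The case $p=\infty$ is immediate. Otherwise, (2) and Jensen's inequality give

$$\pm(\Phi_{Q',E}(s)-\Phi_{Q,E}(s))\le\psi(Qf_{E,s})\le\psi(\Phi_{Q,E}(s)).$$

The map $x\mapsto x+\psi(x)$ is nondecreasing. So is $x\mapsto(x-\psi(x))_+$, since it is convex, nonnegative and zero at $0$. Use $\Phi_{Q',E}\ge0$ and take infima over $s$.

(II) Let $\gamma$ denote the minimum. For every $s'$ we have $f_{E,s'}\ge\gamma(1-(D_E/s')^p)\mathbf 1_A$, and hence $\Phi_{Q,E}(s')\ge\gamma Q(A)$. □

## 3. Regularization Effect for a Fixed Nominal Distribution

Given any number $\mathfrak g_E>0$, define $r_E$ by (1) and put $s_E=r_E/\mathfrak g_E$. The error in (1) is controlled by the layers of width at most $2s_E$.

**Theorem 1.** *For every $Q$, $E$, $p\in[1,\infty]$ and $\rho>0$,*

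$$|\mathcal R_{Q,p}(\rho;E)-r_E|\le\omega:=\sup_{0<s\le2s_E}|Q(A_E(s))-\mathfrak g_Es|.$$

*Proof.* For $p=\infty$, take $s=s_E=\rho$. For $p<\infty$ we have $(\rho/s_E)^p=r_E/(p+1)$, so (2) gives

$$\Big|\Phi_{Q,E}(as_E)-r_E\,\frac{a^{-p}+pa}{p+1}\Big|\le\omega,\qquad 0<a\le2.\tag{3}$$

The fraction has minimum 1, attained only at $a=1$. For $a>2$,

$$\Phi_{Q,E}(as_E)\ge Qf_{E,2s_E}\ge\tfrac{2p}{p+1}r_E-\omega\ge r_E-\omega.\qquad\square$$

No smoothness is needed, so the theorem also applies to $Q=P_n$.

## 4. Uniform Regularization Effect for an Empirical Nominal Distribution

Write $\widehat R_E=\mathcal R_{P_n,p}(\rho;E)$ and $R_E=\mathcal R_{P,p}(\rho;E)$. For a family $\mathcal E$ of events, let $v\ge1$ bound the VC dimension of

$$\mathcal A=\{A_E(s):E\in\mathcal E,\ s>0\}.$$

For halfspaces in $\mathbb R^d$ the layers are slabs, and $v=O(d)$. For polyhedra with $k$ facets they are differences of two such polyhedra, and $v=O(kd\log 2k)$.

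### 4.1. Finite-Sample Bounds ($p\in[1,\infty]$)

Lemma 1(I) turns standard deviation inequalities for layers into inequalities for the regularizer. Appendix A gives the details.

**Theorem 2.** *Let $P$ be arbitrary and $t>0$.*

(I) *For fixed $E,p,\rho$, with probability at least $1-4e^{-t}$,*

$$-\sqrt{2R_Et/n}\le\widehat R_E-R_E\le\sqrt{2R_Et/n}+t/(3n).$$

(II) *Let $n\ge v$. With probability at least $1-e^{-t}$, simultaneously for all $E\in\mathcal E$, $p\in[1,\infty]$ and $\rho>0$,*

$$|\widehat R_E-R_E|\le C\sqrt{\frac{R_E\,(v\log(e/R_E)+t)}n}+C\,\frac{v\log(en/v)+t}n,$$

*where $C$ is universal.*

Suppose $|P(A_E(s))-\mathfrak g_Es|\le Ms^2$ for $s\le\delta$, which follows from [1, Assumption 1]. Theorem 1 then gives

$$|R_E-r_E|\le4Ms_E^2\qquad\text{whenever }2s_E\le\delta.\tag{4}$$

Together, (4) and Theorem 2(II) form a uniform version of (1).

For one event and $\rho=\rho_0n^{-b}$, (4) and Theorem 2(I) give a remainder of order $n^{-\gamma}$, where

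$$\gamma=\min\Big\{1,\ \frac{2bp}{p+1},\ \frac{p+bp+1}{2(p+1)}\Big\}.$$

This is the exponent in [1, Theorem 6(I)]. There the failure probability contains $n\exp(-t_1^2/(2+4t_1))$ and the constants depend on $t_1$, which must therefore grow with $n$. Here the rate holds at a fixed confidence level.

### 4.2. Exact Remainder and Threshold ($p\in[1,\infty)$)

From now on $p<\infty$ is fixed, $\rho=\rho_n$, and

$$\tau:=\rho_n^{p/(p+1)}\to0,\qquad n\tau\to\infty.$$

The space $\mathcal Z$, the law $P$ and the family $\mathcal E$ may all depend on $n$.

**Assumption 1.** There are numbers $\mathfrak g_E$, bounded away from $0$ and $\infty$ uniformly in $E$ and $n$, such that for each fixed $K$,

$$\sup_{E\in\mathcal E,\ s\le K\tau}|P(A_E(s))-\mathfrak g_Es|=o(\tau).$$

Thus $r_E\asymp s_E\asymp\tau$, and $R_E=r_E+o(\tau)$ uniformly by Theorem 1. The next assumption says that the family has about $e^L$ essentially different layers.

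**Assumption 2.** There are $L=L_n$ and finite subfamilies $\mathcal N,\mathcal M\subset\mathcal E$, with $\log|\mathcal N|\le(1+o(1))L$ and $\log|\mathcal M|\ge(1-o(1))L$, such that for each fixed $K$:

(a) $v\log(1/\tau)=O(L)$;

(b) $\sup_{E\in\mathcal E}\min_{E'\in\mathcal N}\sup_{s\le K\tau}P(A_E(s)\triangle A_{E'}(s))=o(\tau)$;

(c) $\max_{E\ne E'\in\mathcal M}P(A_E(K\tau)\cap A_{E'}(K\tau))=o(\tau)$.

A layer holds about $n\tau$ sample points, so the outcome depends on the ratio $L/(n\tau)$. Define

$$\sigma_p^2=\frac{2p^2}{(p+1)(2p+1)},\qquad \Psi_p(\theta)=\theta\Big((p+1)\int_0^1u^pe^{\theta(1-u^p)}du\Big)^{\frac p{p+1}},$$

and let $I_p(x)=\sup_{\theta\in\mathbb R}\{\theta x-\Psi_p(\theta)\}$. For example, $\Psi_1(\theta)=\operatorname{sgn}(\theta)\sqrt{2(e^\theta-1-\theta)}$. By Lemma 5 below, $I_p$ is continuous on $(0,\infty)$, vanishes only at 1, and diverges at both ends.

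Our main result is proved in Appendix B.

**Theorem 3.** *Under Assumptions 1 and 2, the following limits hold in probability.*

(I) *If $L/(n\tau)\to0$, the supremum and infimum over $E\in\mathcal E$ of*

$$\frac{\widehat R_E-R_E}{\sqrt{2\sigma_p^2\,r_EL/n}}$$

*tend to $1$ and $-1$, respectively.*

(II) *If $L\asymp n\tau$, the supremum and infimum over $E\in\mathcal E$ of*

$$\operatorname{sgn}(\widehat R_E-r_E)\,\frac{nr_E}{L}\,I_p\big(\widehat R_E/r_E\big)$$

*tend to $1$ and $-1$, respectively.*

(III) *If $L/(n\tau)\to\infty$, then $\sup_E\widehat R_E/r_E\to\infty$ and $\inf_E\widehat R_E/r_E\to0$.*

*In particular,*

$$\sup_{E\in\mathcal E}\big|\widehat R_E/r_E-1\big|\to0\quad\text{in probability}\tag{U}$$

*if and only if $L=o(n\tau)$.*

## 5. Applications

In this section the norm is Euclidean. Theorems 4 and 5 are proved in Appendix C.

### 5.1. Halfspaces and Linear Classification

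**Theorem 4.** *Let $d=d_n\ge1$ be arbitrary. In each setting below, Assumptions 1 and 2 hold with $L=d\log(1/\tau)$, and $\sup_E|R_E-r_E|=O(\tau^2)$.*

(I) *$P$ is isotropic and log-concave on $\mathbb R^d$. The family $\mathcal E$ consists of the open halfspaces with $\eta\le P(E)\le1-\eta$, for a fixed $\eta\in(0,1/2)$.*

(II) *$P$ is the law of $(X,Y)$, where $X\sim N(0,I_d)$, $Y\in\{\pm1\}$, and $x\mapsto P(Y=1\mid X=x)$ is Lipschitz uniformly in $n$. Labels cannot be moved. The family $\mathcal E$ consists of the events $\{y(w^\top x-b)>0\}$ with $\|w\|=1$ and $|b|\le b_0$, for a fixed $b_0>0$.*

This gives the informal theorem. It also shows that the leading term of Theorem 2(II), including its logarithm, cannot be improved in general.

In setting (II), the worst-case classification error is $P_n(E^c)+\widehat R_E$. When $d\log(1/\tau)=o(n\tau)$, it differs from the penalized error $P_n(E^c)+r_E$ by

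$$O_P\Big(\sqrt{\tau d\log(1/\tau)/n}+\tau^2\Big)=o_P(\tau),$$

uniformly over classifiers. The same bound therefore holds for the difference of the optimal values. It also bounds the suboptimality of either minimizer in the other problem.

### 5.2. Convex Events

Convex safe regions have infinite VC dimension, and their threshold is different. Let $B_a$ be the open ball of radius $a$ about the origin.

**Theorem 5.** *Fix $d\ge2$ and let $P$ be uniform on $B_3\subset\mathbb R^d$. Let $\mathcal E$ consist of the open convex sets with $B_1\subset E\subset B_2$, and let $\mathfrak g_E=\operatorname{area}(\partial E)/\operatorname{vol}(B_3)$. Then (U) holds if and only if $n\tau^{(d+1)/2}\to\infty$.*

### 5.3. Consequences for Radius Selection

The rule $\rho_n=\rho_0n^{-(p+1)/(2p)}$ of [1] corresponds to $\tau\asymp n^{-1/2}$. Substituting it into Theorems 3–5 gives the following.

**Corollary 1.** *Let $\rho_n=\rho_0n^{-(p+1)/(2p)}$.*

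(I) *In either setting of Theorem 4, (U) holds if and only if $d=o(\sqrt n/\log n)$. In that case*

$$\sup_E\frac{|\widehat R_E-r_E|}{\sqrt{r_E}}=(1+o_P(1))\,\sigma_p\sqrt{\frac{d\log n}n}.$$

(II) *In the setting of Theorem 5, (U) holds if and only if $d=2$.*

For halfspaces, the larger radius $\rho_n\asymp(d/n)^{(p+1)/(2p)}$ restores (U) for every $d=o(n)$. Table 1 collects the thresholds.

**Table 1.** Validity of (U) when $\tau\to0$ and $n\tau\to\infty$

| Family | (U) holds exactly when | At $\tau\asymp n^{-1/2}$ |
|---|---|---|
| One event satisfying Assumption 1 | always | always |
| Halfspaces, linear classifiers | $d\log(1/\tau)=o(n\tau)$ | $d=o(\sqrt n/\log n)$ |
| Convex events, fixed $d\ge2$ | $n\tau^{(d+1)/2}\to\infty$ | $d=2$ |

## 6. Concluding Remarks

For the families studied here, the boundary-density penalty describes Wasserstein DRO uniformly exactly when the number of points in a layer dominates the entropy of the layers. Our negative results concern uniform approximation of the objective. They do not decide whether the two optimal values can remain close below the threshold. The exact remainder for convex events is also left open.

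## Appendix A: Proofs for Section 4.1

We use two published inequalities, both with universal constants.

**(F1)** [18, Theorems 11.10 and 12.5] Let $V=\sup_fn(P_n-P)f$, over a class with $|f|\le1$ and $nPf^2\le\varsigma^2$. Then $\operatorname{Var}V\le C(\varsigma^2+\mathbb EV)$, and

$$\Pr\big\{V>\mathbb EV+C\sqrt{t(\varsigma^2+\mathbb EV)}+Ct\big\}\le e^{-t}.$$

**(F2)** [19, Theorem 3.1, with the covering bound of 20] If a class of sets has VC dimension at most $v$ and all its members have mass at most $\alpha\le1$, then

$$\mathbb E\sup_A|(P_n-P)(A)|\le C\sqrt{\alpha v\log(e/\alpha)/n}+Cv\log(e/\alpha)/n.$$

*Proof of Theorem 2.* (I) Extend the sample to an infinite i.i.d. sequence, and let $N\sim\mathrm{Poisson}(n)$ be independent of it. Let $\Pi(s)$ count the points among the first $N$ that lie in $A_E(s)$. For $\theta\ne0$, the process

$$\exp\{\theta\Pi(s)-n(e^\theta-1)P(A_E(s))\}$$

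is a right-continuous martingale with mean one. It ever exceeds $e^t$ with probability at most $e^{-t}$.

We have $\theta nP_n(A_E(s))\le\theta\Pi(s)$ on $\{N\ge n\}$ if $\theta>0$, and on $\{N\le n\}$ if $\theta<0$. Each of these events has probability at least $1/2$ and is independent of the sample. So, with probability at least $1-2e^{-t}$,

$$\theta(P_n-P)(A_E(s))\le(e^\theta-1-\theta)P(A_E(s))+t/n\quad\text{for all }s.$$

Lemma 1(I), with affine $\psi$, gives $\theta(\widehat R_E-R_E)\le(e^\theta-1-\theta)R_E+t/n$. Bound $e^\theta-1-\theta$ by $\theta^2/2$ for $\theta<0$ and by $\theta^2/(2-2\theta/3)$ for $0<\theta<3$. Optimizing the deterministic $\theta$ for each sign proves the claim. If $R_E=0$, take $\theta=3$; the lower bound is then trivial.

(II) Put $\varepsilon=(v\log(en/v)+t)/n$. We may assume $\varepsilon<1$. For each $j\ge0$ with $\alpha_j=2^{-j}\ge\varepsilon$, apply (F1) and (F2) to the layers of mass at most $\alpha_j$, with $t+j+1$ in place of $t$. With probability at least $1-e^{-t}$, for all these $j$,

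$$\sup_{A\in\mathcal A:\,P(A)\le\alpha_j}|(P_n-P)(A)|\le C\sqrt{\alpha_j(v\log(e/\alpha_j)+t)/n}+C\varepsilon.$$

Here we used $v\log(e/\alpha_j)+t\le n\varepsilon$.

For a layer $A$, the smallest such $\alpha_j\ge P(A)$ is at most $2\max\{P(A),\varepsilon\}$. Hence $|(P_n-P)(A)|\le\psi(P(A))$, where

$$\psi(x)=C\sqrt{x(v\log(e/x)+t)/n}+C\varepsilon.$$

This function is concave and nondecreasing on $[0,1]$. Extend it by a constant and apply Lemma 1(I). □

## Appendix B: Proofs for Section 4.2

Put $\kappa=\sqrt{L/(n\tau)}$, so that $L=n\kappa^2\tau$. Assumption 2(a) gives $L\to\infty$. After discarding members of $\mathcal M$, we may assume $\log|\mathcal M|=(1+o(1))L$. All error terms below are uniform in $E$.

Integration by parts and Assumption 1 give

$$P\big[\chi(D_E/s)\mathbf 1_{A_E(s)}\big]=\mathfrak g_Es\int_0^1\chi(u)\,du+o(\tau),\tag{5}$$

uniformly over $s\le K\tau$ and over $\chi$ in a bounded subset of $C^1[0,1]$.

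For bounded $g$, define

$$T(g)=nP_ng-nP(e^g-1)=n(P_n-P)g-nP(e^g-1-g).$$

Since $Pe^g\le\exp P(e^g-1)$, we have $\mathbb Ee^{T(g)}\le1$. Thus every deterministic class $\mathcal G$ with $\log|\mathcal G|\le(1+o(1))L$ satisfies

$$\max_{g\in\mathcal G}T(g)\le(1+o_P(1))L.\tag{6}$$

### B.1. Preparatory Results

**Lemma 2.** *Suppose $\kappa\to0$ or $\kappa\asymp1$. For fixed $K$ and any $\varepsilon_n\to0$, with $A,A'$ ranging over $\mathcal A$,*

$$\sup_{P(A)\le K\tau}|(P_n-P)(A)|=O_P(\kappa\tau),\qquad\sup_{P(A\triangle A')\le\varepsilon_n\tau}|(P_n-P)(\mathbf 1_A-\mathbf 1_{A'})|=o_P(\kappa\tau).$$

*Proof.* The first bound follows from (F2) and Assumption 2(a).

For the second, we may assume $\varepsilon_n\ge\tau$. It suffices to treat the class $\mathcal D$ of differences $A\setminus A'$ of mass at most $\alpha=\varepsilon_n\tau$. Its VC dimension is at most $v'=Cv$. By (F2), the expected supremum over $\mathcal D$ is $O(\sqrt{\varepsilon_n}\,\kappa\tau+\kappa^2\tau)$. This settles the case $\kappa\to0$.

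Let $\kappa\asymp1$. Fix $\zeta>0$, and put $k=\lceil\zeta n\tau\rceil$ and $N=\lceil k/\alpha\rceil$. Draw $N-n$ independent ghost points. Suppose some set in $\mathcal D$ contains at least $k$ data points. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $2k$ ghost points. In that case, if its trace on the pooled sample has $\ell$ points, at least $j=\max\{k,\lceil\ell/3\rceil\}$ of them are data points.

Under a random permutation of the pooled sample, a given trace has this property with probability at most

$$2^\ell(n/N)^j\le(8n/N)^j\le(8\varepsilon_n/\zeta)^k$$

for large $n$. Sauer's lemma bounds the number of traces by $(eN/v')^{v'}$. This is $e^{O(L)}$, because $N=O(L/\tau^2)$, $v'\log(L/v')\le L$ and $v\log(1/\tau)=O(L)$. Since $k\asymp L$,

$$\Pr\Big\{\sup_{D\in\mathcal D}nP_n(D)\ge k\Big\}\le2e^{O(L)}(8\varepsilon_n/\zeta)^k\to0.$$

So both $P_n(D)$ and $P(D)$ are $o_P(\tau)$, uniformly on $\mathcal D$. □

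**Lemma 3.** *Suppose $\kappa\to0$ or $\kappa\asymp1$. For fixed $K$,*

$$\sup\{T(\theta f_{E,s}):E\in\mathcal E,\ 0<s\le K\tau,\ |\theta|\le K\kappa\}\le(1+o_P(1))L.$$

*Proof.* By (6), the bound holds for triples $(E',s',\theta')$ with $E'\in\mathcal N$ and with $s'/\tau$ and $\theta'/\kappa$ on grids of mesh $1/L$. Approximate a general triple by such a one, and write $f=f_{E,s}$ and $f'=f_{E',s'}$.

Assumptions 1 and 2(b) give $P(A_E(su)\triangle A_{E'}(s'u))=o(\tau)$, uniformly in $u\in(0,1]$. By (2) and Lemma 2,

$$P|f-f'|=o(\tau),\qquad(P_n-P)(f-f')=o_P(\kappa\tau),\qquad(P_n-P)f'=O_P(\kappa\tau).$$

Hence $n(P_n-P)(\theta f-\theta'f')=o_P(L)$. The deterministic parts of $T(\theta f)$ and $T(\theta'f')$ differ by at most

$$Cn\kappa^2P|f-f'|+Cn\kappa\tau|\theta-\theta'|=o(L).\qquad\square$$

The next lemma shows that (6) is attained, and that the sample follows the tilted measure $e^gP$ on the maximizing layer. It uses only Assumption 1, Assumption 2(c), $L\to\infty$ and $\log|\mathcal M|=(1+o(1))L$.

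**Lemma 4.** *Suppose $\kappa=O(1)$. For $E\in\mathcal M$, let $g_E$ and $h_E$ be deterministic functions vanishing off $A_E(K\tau)$, with $|g_E|\le K\kappa$, $|h_E|\le1$ and*

$$nP(g_Ee^{g_E}-e^{g_E}+1)=(1+o(1))L.\tag{7}$$

*Let $E_*$ maximize $T(g_E)$ over $\mathcal M$. Then*

$$T(g_{E_*})=(1+o_P(1))L,\qquad P_nh_{E_*}=P(h_{E_*}e^{g_{E_*}})+o_P(\kappa\tau).$$

*Proof.* *Step 1: second moment.* Let $z_E=Pe^{g_E}=1+O(\kappa\tau)$ and $W_E=z_E^{-n}\exp(nP_ng_E)$. This is the likelihood ratio of an i.i.d. sample from $e^{g_E}P/z_E$. Since $n\kappa^2\tau^2=o(L)$, we have $\log W_E=T(g_E)+o(L)$.

Under the tilted law, $\log W_E$ has mean $(1+o(1))L$ by (7), and variance $O(n\kappa^2\tau)=O(L)$. So there is $\varepsilon_n\to0$ such that each event $\Omega_E=\{|\log W_E-L|\le\varepsilon_nL\}$ has tilted probability at least $1/2$. The sum $S=\sum_{E\in\mathcal M}W_E\mathbf 1_{\Omega_E}$ therefore satisfies $\mathbb ES\ge|\mathcal M|/2$.

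For $E\ne E'$, Assumption 2(c) gives

$$\operatorname{Cov}_P(e^{g_E},e^{g_{E'}})=P[(e^{g_E}-1)(e^{g_{E'}}-1)]+O(\kappa^2\tau^2)=o(\kappa^2\tau).$$

Hence $\mathbb EW_EW_{E'}=(1+o(\kappa^2\tau))^n=e^{o(L)}$, and

$$\mathbb ES^2\le|\mathcal M|e^{(1+\varepsilon_n)L}+|\mathcal M|^2e^{o(L)}=|\mathcal M|^2e^{o(L)}.$$

By Cauchy–Schwarz, $\Pr\{S>0\}\ge e^{-o(L)}$. Thus $T(g_{E_*})\ge(1-o(1))L$ with probability at least $e^{-o(L)}$.

*Step 2: concentration.* Let $c_E=nP(e^{g_E}-1-g_E)\in[0,CL]$, and set

$$V=\max_{E\in\mathcal M}\frac L{L+c_E}\,n(P_n-P)g_E=L+\max_{E\in\mathcal M}\frac{L}{L+c_E}\big(T(g_E)-L\big).$$

By Step 1, there is $t=o(L)$ with $\Pr\{V\ge(1-o(1))L\}>e^{-t}$. After rescaling by a constant, (F1) applies with $\varsigma^2=O(L)$. It forces

$$(1-o(1))L\le\mathbb EV+C\sqrt{t(L+\mathbb EV)}+Ct,$$

so $\mathbb EV\ge(1-o(1))L$. The variance bound in (F1) now gives $V\ge(1-o_P(1))L$. The weights $L/(L+c_E)$ are bounded below, so $T(g_{E_*})\ge(1-o_P(1))L$. The reverse inequality is (6).

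*Step 3: the maximizing layer.* Fix $\zeta\in(0,1)$. Taylor's formula gives

$$T(g_E\pm\zeta\kappa h_E)\ge T(g_E)\pm\zeta\kappa n\big[P_nh_E-P(h_Ee^{g_E})\big]-C\zeta^2L.$$

By (6), the left side is at most $(1+o_P(1))L$ for all $E\in\mathcal M$ and both signs. At $E=E_*$, the bracket is therefore at most $(C\zeta+o_P(1))\kappa\tau$ in absolute value. Let $\zeta\downarrow0$. □

It remains to describe the rate function. Let $\phi(u)=1-u^p$. With all integrals taken over $[0,1]$, define

$$\Lambda(\theta)=\int(e^{\theta\phi}-1),\qquad a(\theta)=\Big((p+1)\int u^pe^{\theta\phi}\Big)^{-\frac1{p+1}},\qquad H(\theta,a)=\frac{\theta a^{-p}}{p+1}+a\Lambda(\theta),$$

$$\xi(\theta)=a(\theta)\int e^{\theta\phi},\qquad J(\theta)=a(\theta)\int(\theta\phi e^{\theta\phi}-e^{\theta\phi}+1).$$

**Lemma 5.**

(I) *$\Psi_p(\theta)=H(\theta,a(\theta))$. For $\theta<0$ this equals $\max_{a>0}H(\theta,a)$.*

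(II) *$\xi=\Psi_p'$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, with $\xi(0)=1$.*

(III) *$I_p(\xi(\theta))=\theta\xi(\theta)-\Psi_p(\theta)=J(\theta)$. On each half-line, $J$ increases strictly from $0$ to $\infty$ with $|\theta|$.*

*Proof.* Integration by parts gives $\Lambda(\theta)=\frac{p\theta}{p+1}a(\theta)^{-p-1}$. So $\partial_aH=0$ at $a(\theta)$, where $H=\theta a(\theta)^{-p}=\Psi_p(\theta)$. For $\theta<0$, $H$ is concave in $a$. This proves (I).

Differentiating gives $\Psi_p'=a^{-p}/(p+1)+a\Lambda'=\xi$, and then $\theta\xi-\Psi_p=a(\theta\Lambda'-\Lambda)=J$.

Let $\bar\phi_k$ be the mean of $\phi$ under the weight $u^ke^{\theta\phi}$. Since $\phi$ is decreasing, $\bar\phi_p\le\bar\phi_0$. Therefore

$$(\log\xi)'=\bar\phi_0-\frac{\bar\phi_p}{p+1}\ge\frac p{p+1}\Big(\log\int e^{\theta\phi}\Big)'>0.$$

Since $\log\int e^{\theta\phi}\to\pm\infty$ as $\theta\to\pm\infty$, this proves (II). It also shows that $\Psi_p$ is convex, which gives the formula for $I_p$.

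Finally, $J'=\theta\xi'$. This gives the monotonicity and, with (II), $J(+\infty)=\infty$. As $\theta\to-\infty$, we have $a(\theta)\to\infty$ while the integral in $J$ tends to 1. □

### B.2. Proof of Theorem 3(I)

Here $\kappa\to0$. Let $Q$ be either $P$ or $P_n$. As in (3), Assumption 1 and Lemma 2 give

$$\Phi_{Q,E}(as_E)=r_E\frac{a^{-p}+pa}{p+1}+o_P(\tau),\qquad0<a\le3.$$

For $a>3$ we have $\Phi_{Q,E}(as_E)\ge Qf_{E,3s_E}\ge\frac32r_E-o_P(\tau)$. So there is a deterministic $\varepsilon_n\to0$ such that, with probability tending to one, both infima in (D) can be restricted to $|a-1|\le\varepsilon_n$ for all $E$.

On that range, (2) and Lemma 2 show that $(P_n-P)f_{E,as_E}$ varies by $o_P(\kappa\tau)$. Hence

$$\widehat R_E-R_E=(P_n-P)f_{E,s_E}+o_P(\kappa\tau).\tag{8}$$

Since $\int\phi^2=\sigma_p^2$, (5) gives $Pf_{E,s_E}^2=(1+o(1))\sigma_p^2r_E$. Fix a sign and put

$$\theta_E=\pm\sqrt{2L/(n\sigma_p^2r_E)}=O(\kappa),\qquad g_E=\theta_Ef_{E,s_E}.$$

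Taylor expansion shows that (7) holds and that $nP(e^{g_E}-1-g_E)=(1+o(1))L$. Lemmas 3 and 4 then give

$$\sup_{E\in\mathcal E}\ n\theta_E(P_n-P)f_{E,s_E}=(2+o_P(1))L.$$

Since $2L/(n|\theta_E|)=\sqrt{2\sigma_p^2r_EL/n}\asymp\kappa\tau$, the claim follows from (8). □

### B.3. Proof of Theorem 3(II) and (III)

*Upper bound in (II).* Now $\kappa\asymp1$. Lemma 3 and (5) give, uniformly for bounded $\theta$ and bounded $a>0$,

$$\theta\,\Phi_{P_n,E}(as_E)\le r_EH(\theta,a)+(1+o_P(1))L/n.\tag{9}$$

Fix $\varepsilon>0$, and let $\theta_E^-<0<\theta_E^+$ solve $nr_EJ(\theta)=(1+\varepsilon)L$. These roots stay in a compact subset of $\mathbb R\setminus\{0\}$.

Take $\theta=\theta_E^+$ and $a=a(\theta)$ in (9). With probability tending to one, for all $E$,

$$\theta\widehat R_E\le r_E\big(\Psi_p(\theta)+J(\theta)\big)=\theta r_E\xi(\theta).\tag{10}$$

For the negative root we first restrict the range of $s$. Lemma 3 with $\theta=-1$, together with (5), gives

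$$P_nf_{E,K\tau}\ge\mathfrak g_EK\tau|\Lambda(-1)|-(1+o_P(1))L/n.$$

For a large fixed $K$, this exceeds $r_E$ for all $E$ with probability tending to one. So whenever $\widehat R_E<r_E$, the infimum in (D) can be restricted to $s\le K\tau$. For such $E$ and $\theta=\theta_E^-$, we have $\theta\widehat R_E=\sup_{s\le K\tau}\theta\Phi_{P_n,E}(s)$. Then (9) and Lemma 5(I) give (10) again.

Thus $\xi(\theta_E^-)\le\widehat R_E/r_E\le\xi(\theta_E^+)$ for all $E$. By Lemma 5(III), $nr_EI_p(\widehat R_E/r_E)\le(1+\varepsilon)L$.

*Attainment in (II).* Fix a sign, and let $\theta_E$ be the root of $nr_EJ(\theta)=L$ with that sign. Put $\tilde s_E=a(\theta_E)s_E$ and $g_E=\theta_Ef_{E,\tilde s_E}$. Condition (7) follows from (5).

Apply Lemma 4 with $h_E=\mathbf 1_{A_E(\tilde s_E)}$, and again with $h_E=(D_E/\tilde s_E)^p\mathbf 1_{A_E(\tilde s_E)}$. By (5), at $E=E_*$,

$$P_n(A_E(\tilde s_E))=r_E\xi(\theta_E)+o_P(\tau),$$

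$$P_n\big[(D_E/\tilde s_E)^p\mathbf 1_{A_E(\tilde s_E)}\big]=\frac{r_Ea(\theta_E)^{-p}}{p+1}+o_P(\tau)=(1+o_P(1))(\rho/\tilde s_E)^p.$$

So moving this layer uses almost exactly the whole budget. Evaluating (D) at $\tilde s_E$ bounds $\widehat R_E$ from above, and Lemma 1(II) bounds it from below. The two bounds give

$$\widehat R_{E_*}/r_{E_*}=\xi(\theta_{E_*})+o_P(1).\tag{11}$$

Since $I_p$ is uniformly continuous on compact subsets of $(0,\infty)$, this proves (II).

*Proof of (III).* Fix $\gamma>0$ and put $L'=\gamma n\tau$. For large $n$, $\mathcal M$ has a subfamily of size $\lceil e^{L'}\rceil$. The proof of (11) used only the hypotheses of Lemma 4, so it applies to this subfamily with $L'$ in place of $L$. The roots now satisfy $J(\theta_E)=\gamma\tau/r_E\ge c\gamma$. As $\gamma\to\infty$, Lemma 5 shows that $\xi(\theta_E)$ tends uniformly to $\infty$ for the positive roots and to $0$ for the negative roots.

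Finally, (I) and $R_E=r_E+o(\tau)$ imply (U). If $L/(n\tau)\not\to0$, then (II) or (III) applies along a subsequence, and (U) fails. □

## Appendix C: Proofs for Section 5

### C.1. Proof of Theorem 4

We use the following facts from [21, Section 5].

- Marginals of an isotropic log-concave law are isotropic and log-concave.
- In dimension one, the density satisfies $q\le1$ and $q(0)\ge1/8$, and $\Pr\{|X|>t\}\le e^{1-t}$.
- In dimension two, the density is bounded by a universal constant.

*Assumption 1 in setting (I).* Write $E=\{w^\top z>b\}$ with $\|w\|=1$, and let $q$ be the density of $w^\top Z$. Then $P(A_E(s))=\int_b^{b+s}q$.

Log-concavity makes both hazard rates monotone, so

$$q(u)\ge q(0)\min\Big\{\int_{-\infty}^uq,\ \int_u^\infty q\Big\}.$$

Thus $\eta/16\le q\le1$ on $[b-\eta/2,b+\eta/2]$. The function $\log q$ is concave and bounded there. It is therefore Lipschitz on the middle half of this interval, with a constant depending only on $\eta$, and so is $q$.

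Hence $P(A_E(s))=q(b)s+O(s^2)$ uniformly. For each $w$, the admissible offsets form an interval of length at least $1-2\eta$ inside $[-\eta^{-1/2},\eta^{-1/2}]$.

*Assumption 1 in setting (II).* Let $q$ be the standard normal density and $\pi_w(u)=P(Y=1\mid w^\top X=u)$. The component of $X$ orthogonal to $w$ is independent of $w^\top X$, so $\pi_w$ is uniformly Lipschitz. Therefore

$$P(A_E(s))=\int_0^s\big[(\pi_wq)(b+u)+((1-\pi_w)q)(b-u)\big]du=q(b)s+O(s^2).$$

In both settings, Assumption 1 holds with $\mathfrak g_E=q(b)$, and (4) gives $R_E-r_E=O(\tau^2)$. Also $v=O(d)$, which gives Assumption 2(a).

*Assumption 2(b).* Let $\delta=\tau/\log^2(1/\tau)$. Take a maximal $\delta$-separated set of admissible pairs $(w,b)$ in the metric $\max\{\|w-w'\|,|b-b'|\}$. Comparing volumes in the product of a spherical shell and an interval bounds its size by

$$\frac{(1+\delta/2)^d-(1-\delta/2)^d}{(\delta/2)^d}\cdot\frac C\delta\le(C'/\delta)^d=e^{(1+o(1))L}.$$

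For pairs within distance $\delta$, the two affine functions differ by at most $\delta(1+t)$ outside a set of probability $e^{1-t}$. Off that set, membership in the two layers can differ only if the first affine function lies within $\delta(1+t)$ of $0$, $s$ or $-s$. With $t=2\log(1/\tau)$, the symmetric difference has mass at most $e\tau^2+6\delta(1+t)=o(\tau)$.

*Assumption 2(c).* Now let $\delta=\tau\log(1/\tau)$. Take a maximal set of unit vectors with $\|w\pm w'\|\ge\delta$ for distinct members. The $\delta$-balls around the points $\pm w$ cover the sphere, so their projections cover the unit ball of $\mathbb R^{d-1}$. The set therefore has at least $\delta^{1-d}/2$ members. For each member choose at least $c/\delta$ admissible offsets, spaced $\delta$ apart. This gives $\log|\mathcal M|\ge(1-o(1))L$.

Each layer $A_E(K\tau)$ lies in a slab of width $2K\tau$. Slabs with the same $w$ are disjoint for large $n$. For different directions, the sine of the angle between them is $\|w-w'\|\,\|w+w'\|/2\ge\delta/\sqrt2$. The intersection of the two slabs then projects to a parallelogram of area $O(\tau^2/\delta)$ in $\operatorname{span}(w,w')$. Its mass is $O(\tau^2/\delta)=o(\tau)$. □

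### C.2. Proof of Theorem 5

Since $B_1\subset E$, the convex set $\{D_E>u\}$ lies between $(1-u)E$ and $E$ for $0<u<1$. The coarea formula and the monotonicity of surface area for convex sets give $P(A_E(s))=\mathfrak g_Es+O(s^2)$ uniformly. They also give $\mathfrak g_E\asymp1$.

*Sufficiency.* Let $h_E$ be the support function of $E$. The signed distance to the boundary is

$$\bar D_E(z)=\min_{\|u\|=1}\{h_E(u)-u^\top z\}.$$

Thus $\|\bar D_E-\bar D_{E'}\|_\infty$ is at most the Hausdorff distance between $E$ and $E'$. By the coarea formula, $P(\alpha<\bar D_E\le\beta)\le C(\beta-\alpha)$ for $-1/2\le\alpha<\beta\le1/2$.

Fix $\varepsilon>0$ and $K$. By Bronshtein's theorem [22], $\mathcal E$ has a Hausdorff $\varepsilon\tau$-net whose cardinality has logarithm at most $C(\varepsilon\tau)^{-(d-1)/2}$. This is $o(n\tau)$ by hypothesis. For $E'$ in the net, consider the sets

$$\{i\varepsilon\tau<\bar D_{E'}\le j\varepsilon\tau\},\qquad i,j\in\mathbb Z,\quad-1\le i\le j\le K/\varepsilon+2.$$

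By Bernstein's inequality, each has $|P_n-P|>\varepsilon\tau$ with probability at most $2e^{-c(\varepsilon,K)n\tau}$. With probability tending to one, none does.

Every layer $A_E(s)$ with $s\le K\tau$ lies between two of these sets whose masses differ by at most $C\varepsilon\tau$. As $\varepsilon$ is arbitrary,

$$\sup_{E,\ s\le K\tau}|P_n(A_E(s))-\mathfrak g_Es|=o_P(\tau).$$

Theorem 1 with $Q=P_n$ gives (U).

*Necessity.* Pass to a subsequence on which $n\tau^{(d+1)/2}$ is bounded. Put $B=B_{3/2}$ and $s=s_B\asymp\tau$. Choose $k\asymp\tau^{-(d-1)/2}$ unit vectors $u_j$ for which the caps

$$\Gamma_j=\{z\in B:u_j^\top z>3/2-2s\}$$

are disjoint. Let $\Gamma_j'=\{z\in B:u_j^\top z>3/2-s/2\}$. Both kinds of cap have mass of order $\tau^{(d+1)/2}$.

Let $\mathcal J$ be the set of $j$ such that $\Gamma_j$ contains exactly one sample point and that point lies in $\Gamma_j'$. Then

$$\mathbb E|\mathcal J|=knP(\Gamma_1')(1-P(\Gamma_1))^{n-1}\ge cn\tau.$$

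Resampling one point changes $|\mathcal J|$ by at most 2, and only if the old or the new point lies in a cap. The Efron–Stein inequality thus gives $\operatorname{Var}|\mathcal J|=O(n\tau)$. So $|\mathcal J|\ge cn\tau/2$ with probability tending to one.

Define

$$\widehat E=\{z\in B:u_j^\top z<3/2-s\text{ for all }j\in\mathcal J\}.$$

Then $B_{3/2-s}\subset\widehat E\subset B$, so $\widehat E\in\mathcal E$ and $r_{\widehat E}=(1+O(\tau))r_B$.

A point of $B\setminus\Gamma_j$ is at distance at least $s$ from the $j$th cutting hyperplane. Hence $f_{\widehat E,s}=f_{B,s}$ outside $\bigcup_{j\in\mathcal J}\Gamma_j$. At the single sample point of each selected cap, $f_{\widehat E,s}=0$ and $f_{B,s}\ge1/2$.

By (3) and Chebyshev's inequality, $\Phi_{P_n,B}(s)=r_B+o_P(\tau)$. Therefore, with probability tending to one,

$$\widehat R_{\widehat E}\le\Phi_{P_n,B}(s)-\frac{|\mathcal J|}{2n}\le r_{\widehat E}-\frac{c\tau}4+o_P(\tau).$$

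So (U) fails. □
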